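# A short proof of the Boţ–Grad characterizations of two ε-subdifferential formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Φ be a proper convex lower semicontinuous perturbation function on a product of separated locally convex spaces, with Φ(·,0) not identically +∞. Boţ and Grad characterized two formulae for the ε-subdifferential of Φ(·,0), one by a lower semicontinuity condition and the other by a closedness condition. We prove both characterizations, under the original hypotheses, by separating a polytope from an epigraph once. The proofs use no biconjugates, no Moreau–Rockafellar formula and no earlier result of subdifferential calculus.

**Keywords:** ε-subdifferentials, perturbation functions, regularity conditions, separation of convex sets

**AMS Subject Classification:** 90C46, 49N15, 90C25

## 1. Introduction

Many rules of convex subdifferential calculus are instances of one question: can the ε-subgradients of $\Phi(\cdot,0)$ be obtained from those of the function of two variables $\Phi$? Let $X$ and $Y$ be separated locally convex spaces, and let $\Phi:X\times Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, with $0\in\Pr_Y(\operatorname{dom}\Phi)$. The main theorem of Boţ and Grad [2, Theorem 3.1] states that

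$$\partial_\varepsilon\Phi(\cdot,0)(x)=\bigcap_{\eta>0}\Pr\nolimits_{X^*}\big(\partial_{\varepsilon+\eta}\Phi(x,0)\big)$$

for all $\varepsilon\ge0$ and $x\in X$ exactly when $p=\inf_{y^*\in Y^*}\Phi^*(\cdot,y^*)$ is weak* lower semicontinuous. Its companion [2, Theorem 4.1] characterizes the formula without $\eta$ by the closedness of a projection of $\operatorname{epi}\Phi^*$.

The proofs in [2] rely on the generalized Moreau–Rockafellar formula $(\Phi(\cdot,0))^*=\operatorname{cl}p$ (see [3, 7]), on its versions for epigraphs, and on a formula of Hiriart-Urruty–Phelps type (see [6] and [10, Theorem 2.6.3]). For finite sums, Borwein, Burachik and Yao [1, Theorem 3.2] gave another proof, with weaker semicontinuity assumptions and with the Hiriart-Urruty–Phelps formula as a starting point. Dinh, Goberna, López and Volle [4] showed directly, without convexity, that ε-subdifferential formulae of this kind express the equality $(\Phi(\cdot,0))^*=p$. One must then still deduce this equality from the lower semicontinuity of $p$.

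The shortest argument for that step known to us is the classical one. The Fenchel–Moreau theorem in $X\times Y$ gives $p^*=\Phi(\cdot,0)$. One checks that $p$ is convex and proper, identifies the dual of $X^*$, endowed with the weak* topology, with $X$, and applies the theorem again to get $p=p^{**}$. Behind this computation lie two separation arguments in different spaces, each of which has to deal with vertical hyperplanes.

We use a single separation, in $X\times Y\times\mathbb R$, and the hyperplane is automatically nonvertical. The usual way to produce an approximate subgradient is to separate an epigraph from a point below it. We replace the point by a horizontal polytope whose vertices describe a given weak* neighbourhood. The hyperplane then yields an approximate subgradient whose first component lies in that neighbourhood (Lemma 2.2). Both theorems follow by inspecting closed sets.

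The theorems are those of [2], and the statement of Lemma 2.2 is one inclusion of [10, Theorem 2.6.3]. Our contribution is the proof. Controlling a subgradient by separating a closed convex set from a bounded set, rather than from a point, is an old idea; see Taylor [9]. The elementary identity (3) below appears in inverse form in [4, (3.12)], and the passage from lower semicontinuity to weak* closures of approximate subgradients is used for sums in the proof of [1, Theorem 3.2]. Related formulae without regularity conditions can be found in [5].

## 2. Preliminaries

### 2.1. Notions

Throughout, $X$ and $Y$ are real separated locally convex spaces, and their duals $X^*$ and $Y^*$ carry the weak* topologies. A base of neighbourhoods of $0\in X^*$ is formed by the sets

$$V_F=\{u^*\in X^*:|\langle u^*,z\rangle|<1\ \ \forall z\in F\},\qquad F=-F\subseteq X\text{ finite}.$$

We write cl for closure, co for convex hull and Pr for the projection onto the indicated factors.

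For a proper function $f$ on a locally convex space, its conjugate is $f^*(x^*)=\sup_u\{\langle x^*,u\rangle-f(u)\}$. For $\varepsilon\ge0$ we put

$$\partial_\varepsilon f(x)=\{x^*: f(u)-f(x)\ge\langle x^*,u-x\rangle-\varepsilon\ \ \forall u\}$$

if $f(x)$ is finite, and $\partial_\varepsilon f(x)=\emptyset$ otherwise. A function is lower semicontinuous when all its sublevel sets are closed or, equivalently, when its epigraph is closed.

### 2.2. Results

From now on $\Phi:X\times Y\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous, and $0\in\Pr_Y(\operatorname{dom}\Phi)$. We call $x\in X$ *feasible* if $\Phi(x,0)$ is finite. By assumption, such a point exists. For $\varepsilon\ge0$ we abbreviate

$$A_\varepsilon(x)=\partial_\varepsilon\Phi(\cdot,0)(x),\qquad B_\varepsilon(x)=\Pr\nolimits_{X^*}\big(\partial_\varepsilon\Phi(x,0)\big).$$

Both sets are empty if $x$ is not feasible. The set $A_\varepsilon(x)$ is closed, since for feasible $x$ it is defined by non-strict inequalities between continuous functions of $x^*$. The definitions also give

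$$B_\varepsilon(x)\subseteq A_\varepsilon(x)=\bigcap_{\eta>0}A_{\varepsilon+\eta}(x),\tag{1}$$

where the inclusion comes from restricting the subgradient inequality for $\Phi$ to $X\times\{0\}$. For feasible $x$, rearranging the same inequality shows that

$$x^*\in B_\varepsilon(x)\iff\exists y^*\in Y^*:\ \Phi^*(x^*,y^*)+\Phi(x,0)-\langle x^*,x\rangle\le\varepsilon.\tag{2}$$

The expression $\Phi^*(x^*,y^*)+\Phi(x,0)-\langle x^*,x\rangle$ is always nonnegative, by the definition of $\Phi^*$.

The only theorem we import is the strict separation theorem [8, Theorem 3.4(b)].

**LEMMA 2.1** *Let $C$ and $D$ be disjoint nonempty convex subsets of a real separated locally convex space, with $C$ closed and $D$ compact. Then there are a continuous linear functional $\ell$ and $c\in\mathbb R$ such that $\ell\le c$ on $C$ and $\ell>c$ on $D$.*

It is applied once, in the next proof.

**LEMMA 2.2** *If $x\in X$ and $0\le\varepsilon<\delta$, then $A_\varepsilon(x)\subseteq\operatorname{cl}B_\delta(x)$.*

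*Proof* Let $x^*\in A_\varepsilon(x)$, so that $x$ is feasible, and let $F=-F\subseteq X$ be finite. We look for a point of $B_\delta(x)$ in $x^*+V_F$. The convex lower semicontinuous function

$$\Psi(u,v)=\Phi(x+u,v)-\Phi(x,0)-\langle x^*,u\rangle$$

satisfies $\Psi(0,0)=0$ and $\Psi(\cdot,0)\ge-\varepsilon>-\delta$. Hence, with $K=\operatorname{co}(\{0\}\cup\delta F)$, the compact convex set $K\times\{0\}\times\{-\delta\}$ does not meet $\operatorname{epi}\Psi$. Lemma 2.1 provides $u^*\in X^*$, $v^*\in Y^*$ and $s,c\in\mathbb R$ with

$$\langle u^*,u\rangle+\langle v^*,v\rangle-st\ \le\ c\ <\ \langle u^*,k\rangle+s\delta\qquad\forall(u,v,t)\in\operatorname{epi}\Psi,\ \forall k\in K.$$

Taking $(u,v,t)=(0,0,0)$ and $k=0$ gives $0\le c<s\delta$. Thus $s>0$, and after rescaling we may assume $s=1$.

The left inequality now yields $\Psi(u,v)\ge\langle u^*,u\rangle+\langle v^*,v\rangle-\delta$ for all $(u,v)$. This says that $(x^*+u^*,v^*)\in\partial_\delta\Phi(x,0)$, so $x^*+u^*\in B_\delta(x)$. The right inequality, with $k=\delta z$ and $c\ge0$, yields $\langle u^*,z\rangle>-1$ for all $z\in F$. Since $F=-F$, we get $u^*\in V_F$. ∎

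## 3. The lower semicontinuous type characterization

We keep the hypotheses of Subsection 2.2 and prove [2, Theorem 3.1].

**THEOREM 3.1** *The equality*

$$\partial_\varepsilon\Phi(\cdot,0)(x)=\bigcap_{\eta>0}\Pr\nolimits_{X^*}\big(\partial_{\varepsilon+\eta}\Phi(x,0)\big)$$

*holds for every $\varepsilon\ge0$ and every $x\in X$ if and only if*

$$(LSC)\qquad p=\inf_{y^*\in Y^*}\Phi^*(\cdot,y^*)\ \text{ is lower semicontinuous.}$$

*Proof* At points that are not feasible both sides are empty. Fix a feasible $x$ and put $g=p+\Phi(x,0)-\langle\cdot,x\rangle$. Then $g\ge0$, and $g$ is lower semicontinuous exactly when $p$ is. By (2),

$$\bigcap_{\eta>0}B_{\varepsilon+\eta}(x)=\{g\le\varepsilon\}\qquad\forall\varepsilon\ge0.\tag{3}$$

The formula at $x$ therefore reads $A_\varepsilon(x)=\{g\le\varepsilon\}$ for all $\varepsilon\ge0$.

"⇒" Every sublevel set of $g$ is either empty or one of the closed sets $A_\varepsilon(x)$. Hence $g$ is lower semicontinuous.

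"⇐" By (1) and (3), $\{g\le\varepsilon\}\subseteq A_\varepsilon(x)$. For $\delta>\varepsilon$, the set $\{g\le\delta\}$ is closed and, by (2), contains $B_\delta(x)$. So Lemma 2.2 gives $A_\varepsilon(x)\subseteq\{g\le\delta\}$. Letting $\delta\downarrow\varepsilon$ we obtain $A_\varepsilon(x)\subseteq\{g\le\varepsilon\}$. ∎

*Remark 1* The implication "⇒" uses only one feasible point. Consequently, if the formula holds at one feasible point for all $\varepsilon\ge0$, it holds at every point for all $\varepsilon\ge0$.

*Remark 2* For $X=\{0\}$ the condition $(LSC)$ is automatic. Theorem 3.1 then says that a proper convex lower semicontinuous function $\psi$ on $Y$, finite at $0$, has $\partial_\eta\psi(0)\ne\emptyset$ for all $\eta>0$, that is, $\psi^{**}(0)=\psi(0)$. Up to a translation, the theorem thus contains the Fenchel–Moreau equality at the points of the domain. The separation in Lemma 2.2 is the one normally used for this special case, with the polytope $K$ in place of $\{0\}$.

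## 4. The closedness type characterization and other formulae

Under the same hypotheses, Lemma 2.2 also gives [2, Theorem 4.1].

**THEOREM 4.1** *The equality*

$$\partial_\varepsilon\Phi(\cdot,0)(x)=\Pr\nolimits_{X^*}\big(\partial_\varepsilon\Phi(x,0)\big)$$

*holds for every $\varepsilon\ge0$ and every $x\in X$ if and only if*

$$(RC)\qquad E=\Pr\nolimits_{X^*\times\mathbb R}(\operatorname{epi}\Phi^*)\ \text{ is closed.}$$

*Proof* Again it suffices to fix a feasible $x$. Consider the subsets of $X^*\times\mathbb R$

$$\mathcal A=\{(x^*,\varepsilon):\varepsilon\ge0,\ x^*\in A_\varepsilon(x)\},\qquad \mathcal B=\{(x^*,\varepsilon):\varepsilon\ge0,\ x^*\in B_\varepsilon(x)\}.$$

The set $\mathcal A$ is closed, as its defining inequalities are jointly continuous in $(x^*,\varepsilon)$, and it contains $\mathcal B$ by (1). If $(x^*,\varepsilon)\in\mathcal A$, Lemma 2.2 gives $(x^*,\delta)\in\operatorname{cl}\mathcal B$ for all $\delta>\varepsilon$, hence also for $\delta=\varepsilon$. Therefore

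$$\mathcal A=\operatorname{cl}\mathcal B.\tag{4}$$

The formula at $x$, for all $\varepsilon\ge0$, means $\mathcal A=\mathcal B$. By (4), it holds exactly when $\mathcal B$ is closed. Finally, by (2) and the nonnegativity noted after it, $\mathcal B$ is the image of $E$ under the homeomorphism

$$T(x^*,r)=\big(x^*,\ r+\Phi(x,0)-\langle x^*,x\rangle\big)$$

of $X^*\times\mathbb R$. So $\mathcal B$ is closed if and only if $E$ is. ∎

The formulae that serve as prerequisites in [2] can now be read off. Here $\operatorname{cl}p$ denotes the function whose epigraph is $\operatorname{cl}(\operatorname{epi}p)$.

**COROLLARY 4.2** *One has $\operatorname{epi}(\Phi(\cdot,0))^*=\operatorname{cl}E$ and $(\Phi(\cdot,0))^*=\operatorname{cl}p$. Moreover, for all $\varepsilon\ge0$ and $x\in X$,*

$$\partial_\varepsilon\Phi(\cdot,0)(x)=\bigcap_{\eta>0}\operatorname{cl}\Big(\Pr\nolimits_{X^*}\big(\partial_{\varepsilon+\eta}\Phi(x,0)\big)\Big).$$

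*Proof* Take a feasible $x$ and keep the notation of the previous proof. By the definition of the conjugate, $T$ maps $\operatorname{epi}(\Phi(\cdot,0))^*$ onto $\mathcal A$, so the first equality is (4). The second follows because $E\subseteq\operatorname{epi}p\subseteq\operatorname{cl}E$. In the last one, "⊆" is Lemma 2.2, and "⊇" follows from (1) and the closedness of the sets $A_{\varepsilon+\eta}(x)$. ∎

*Remark 3* Corollary 4.2 recovers the interpretation of the two conditions given in [2]. The condition $(LSC)$ means that $(\Phi(\cdot,0))^*=p$, which is stable zero duality gap. The condition $(RC)$ means that, in addition, the infimum defining $p$ is everywhere attained, which is stable strong duality.
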